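# Doubly singular general Fisher matrices: a hierarchy of detection thresholds and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the dimension $p$ exceeds both sample sizes $n_1$ and $n_2$, the Fisher matrix of two samples does not exist. Yet $d=n_1+n_2-p$ of its eigenvalues survive as roots of a determinantal equation. We ask what these roots reveal about the ratio $\Sigma_1\Sigma_2^{-1}$ of two normal covariance matrices. We first show that the known equation for the limiting spectral distribution remains valid while $d$ is proportional to $p$. Our main results concern the range $1\ll d\le p^{1-\eta}$, where that equation degenerates. We prove a central limit theorem for linear spectral statistics and an explicit asymptotic formula for the total variation distance between the laws of the roots under two populations. The formula shows that the population spectrum is lost one moment at a time: the $k$-th moment of a certain Möbius transform of it is visible exactly when $d\gg p^{1-2/k}$. As applications we obtain the power envelope of invariant tests of $\Sigma_1=\Sigma_2$, and confidence intervals that need no knowledge of the population spectrum.

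## 1 Introduction

Two covariance matrices $\Sigma_1,\Sigma_2$ of order $p$ are classically compared through the Fisher matrix $B_1B_2^{-1}$, where $B_1,B_2$ are the sample covariance matrices of independent samples of sizes $n_1,n_2$. Up to the factor $n_2/n_1$, its eigenvalues are the roots of
$$\det(n_1B_1-\lambda\, n_2B_2)=0. \tag{1.1}$$
Every function of $(B_1,B_2)$ that is invariant under nonsingular linear changes of the variables depends only on these roots. For normal data, their law depends only on the eigenvalues of $T=\Sigma_1\Sigma_2^{-1}$.

Suppose that $p/n_i\to y_i$. Zheng [24] proved a central limit theorem (CLT) for linear spectral statistics (LSS) of the roots when $T=I$. Zheng, Bai and Yao [25] treated a general $T$ with limiting spectral distribution (LSD) $H$. Their LSD and CLT are both expressed through a solution $m_0(z)$ of
$$z=\frac{h^2m_0}{y_2\left(-1+y_2\int\frac{m_0\,dH(t)}{t+m_0}\right)}+\frac{y_1}{y_2}m_0,\qquad h^2=y_1+y_2-y_1y_2. \tag{1.2}$$
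They assume $y_2<1$, so that $B_2$ is invertible. However, (1.2) shows no singularity at $y_2=1$. It degenerates only at $h=0$, where $H$ drops out. The finite-sample value of $h^2$ is $pd/(n_1n_2)$, where
$$d=n_1+n_2-p,$$
and $d$ is the number of nonzero roots of (1.1) when both $B_i$ are singular. So $h=0$ is the point at which the last root disappears. The question of this paper is how the information about $T$ is lost on the way there.

The doubly singular case has been studied for $\Sigma_1=\Sigma_2$ and $d$ proportional to $p$. Bai, Hu, Pan and Zhou [1] treated the spectral distribution, and Han, Pan and Zhang [10] the largest root. Tests were proposed by Zhang, Hu and Bai [23] and by Koo, Cho and Lim [15]. We know of no earlier distribution theory in this case for general $T$. The likelihood ratio of the roots was analysed by Johnstone and Onatski [13] for $p\le\min(n_1,n_2)$ and rank-one departures from $T=I$.

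The results closest to our answer concern the Gram matrix of $d$ normal vectors in dimension $n\gg d$. For identity covariance, this matrix is close to the Gaussian orthogonal ensemble (GOE) in total variation exactly when $d\ll n^{1/3}$ [4, 11]. Rácz and Richey [20] computed the distance in the critical window, and [8, 3] studied the GOE threshold for general covariance. The exponents $1-2/k$ occur in the successive approximations to the white Wishart law of Chételat and Wells [6]. They also occur in the sample sizes with which Kong and Valiant [14] estimate spectral moments. None of these works gives the distance between two general populations.

Our main contribution is such a formula for the roots of (1.1). Let $m$ solve $\operatorname{tr}\, m(m+T)^{-1}=n_2$. We show that the roots are locally equivalent to noisy measurements of the moments $\operatorname{tr}\{m(m+T)^{-1}\}^k$, with independent normal errors of order $(p/d)^{k/2}$. This gives infinitely many thresholds,
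$$d\asymp p^{1/3},\ p^{1/2},\ p^{3/5},\ \dots,$$
together with the exact total variation profile at each of them. Neither $T$ nor $T^{-1}$ has to be bounded.

The proof reduces (1.1) to a Gram matrix with random weights and bounds all higher-order scores of that matrix with sharp constants. It then joins two weight vectors by a path, supplied by the Steinitz lemma, along which their power sums move almost linearly. Two devices are borrowed. Spreading derivatives over independent summands is familiar from work on Fisher information; see [2]. The use of approximate eigenfunctions of a generator to prove a CLT follows [16].

Section 2 gives the assumptions, an exact representation and the LSD. Section 3 contains the main results. Section 4 explains how to evaluate and estimate the parameters, and Section 5 treats tests and confidence intervals. The proofs are collected in the Appendix.

## 2 Limiting spectral distribution of doubly singular general Fisher matrices

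**Assumption [A]** The samples are independent, with real normal distributions $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$. Both $\Sigma_i$ are positive definite, and $\max(n_1,n_2)<p<n_1+n_2$.

For unknown means, replace $n_i$ by $n_i-1$. By a change of coordinates we may take $T=\operatorname{diag}(t_1,\dots,t_p)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the nonzero roots of (1.1), and let $P_T$ be their joint law.

The *balance point* of $T$ is the unique $m>0$ such that $\sum_j m/(m+t_j)=n_2$. We write
$$b_j=\frac{m}{m+t_j},\qquad \mu_k=\sum_{j=1}^p b_j^k,\qquad v=\sum_{j=1}^p b_j(1-b_j),\qquad \rho=\sqrt{d/v}. \tag{2.1}$$
Thus $\mu_1=n_2$ and $\mu_2=n_2-v$. All limits are taken as $p\to\infty$.

**Assumption [B]** $v\ge cp$ for a constant $c>0$.

**Assumption [C]** $d\le p^{1-\eta}$ for a constant $\eta\in(0,1)$.

**Assumption [D]** $d\to\infty$.

Assumption [B] holds if $T$ has bounded condition number and $n_2/p$ stays away from $0$ and $1$. It also allows a positive fraction of the $t_j$ to be arbitrarily large or small. Since $v\le\min(n_2,p-n_2)$, it implies $n_1\asymp n_2\asymp v\asymp p$. Then $\rho$ has the order of the finite-sample value of $h$.

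**Theorem 2.1.** *Assume [A].*

*(i) The roots are distributed as the eigenvalues of*
$$Z^\top MZ,\qquad M=(Y^\top T^{-1}Y)^{-1}, \tag{2.2}$$
*where $Y$ and $Z$ are independent standard Gaussian matrices of sizes $p\times n_2$ and $n_2\times d$.*

*(ii) Suppose that $p/n_i\to y_i>1$ with $h^2>0$, that $T$ and $T^{-1}$ are bounded, and that $T$ has LSD $H$. Then the empirical distribution of the numbers $(n_2/n_1)\lambda_i$ converges weakly in probability to a compactly supported law $U$. With $s_U(z)=\int(x-z)^{-1}dU(x)$, the function*
$$m_0(z)=\frac{y_2}{y_1}\Big(z+\frac1{s_U(z)}\Big)$$
*is the unique solution of (1.2) that is analytic near $z=\infty$ and has a positive limit there.*

The proof is in Section A.1.

## 3 CLT for LSS and the total variation distance

We now turn to the regime $h\to0$. Standardise the roots by
$$x_i=\frac{\lambda_i/m-1}{\rho}.$$
Let $f_k$ be the monic Chebyshev polynomial defined by $f_k(2\cos\phi)=2\cos k\phi$, and put $\xi_k=\sum_i f_k(x_i)$. Up to a constant, every polynomial LSS is a linear combination of the $\xi_k$.

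To define the centering, let
$$\psi(u)=\frac1v\Big(\sum_j\frac{b_j}{1+b_ju}-\frac{n_2}{1+u}\Big)=u+O(u^2).$$
For a polynomial $f$ with primitive $F$, set
$$U_p(f)=\operatorname*{Res}_{u=0}\ F\Big(\frac u\rho+\frac{\rho}{\psi(u)}\Big)\frac{\psi'(u)}{\rho}. \tag{3.1}$$
The relation $x=u/\rho+\rho/\psi(u)$ is the finite-sample form of (1.2), with $m_0=m(1+u)$. Finally, put
$$\hat\xi_k=\xi_k-d\,U_p(f_k)-\tfrac12\{1+(-1)^k\}.$$

**Theorem 3.1.** *Under [A]–[D], any finite number of the $\hat\xi_k$ converge jointly in law to independent $N(0,2k)$ variables.*

In particular $\hat\xi_1=\sum x_i$ and $\hat\xi_2=\sum x_i^2-d-1$. Let $\bar\lambda$ be the mean of the roots and $V=\sum_i(\lambda_i/\bar\lambda-1)^2$. Then
$$\frac{\bar\lambda}{m}=1+\frac{\hat\xi_1}{\sqrt{dv}},\qquad \frac{vV}{d}=\frac{d+1+\hat\xi_2-\hat\xi_1^2/d}{(1+\hat\xi_1/\sqrt{dv})^2}. \tag{3.2}$$

Now let $T'$ be a second population ratio, with eigenvalues $t_j'$ and the same $p,n_1,n_2$. Keeping the values $m$ and $\rho$ of $T$, define
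$$b_j'=\frac m{m+t_j'},\qquad \mu_k'=\sum_j (b_j')^k,\qquad \tau_k=(-\rho)^k(\mu_k'-\mu_k),\qquad D^2=\sum_{k\ge1}\frac{\tau_k^2}{2k}. \tag{3.3}$$
Fix an integer $K>4/\eta$, so that $p^2\rho^K\to0$. Since $|\tau_k|\le p\rho^k$, the terms with $k>K$ contribute $o(1)$ to $D^2$. We write $\Phi$ for the standard normal distribution function and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. Our main result is as follows.

**Theorem 3.2.** *Assume [A]–[D] for $T$.*

*(i) If $D$ is bounded, then under $P_T$*
$$\log\frac{dP_{T'}}{dP_T}=\sum_{k=1}^K\frac{\tau_k\hat\xi_k}{2k}-\frac{D^2}{2}+o_P(1).$$

*(ii) If $D$ is bounded, or if $T'$ satisfies [B] at its own balance point, then*
$$\mathrm{TV}(P_T,P_{T'})=2\Phi(D/2)-1+o(1).$$

By Le Cam's third lemma, in case (i) the $\hat\xi_k$ are asymptotically independent $N(\tau_k,2k)$ under $P_{T'}$.

**Corollary 3.1.** *Assume [A]–[D] and fix $k\ge3$. Suppose that $\mu_l'=\mu_l$ for $l<k$, that $(\mu_k'-\mu_k)/p\to\delta\ne0$, and that $v/p\to\nu$. If $d/p^{1-2/k}\to\omega\in[0,\infty]$, then*
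$$\mathrm{TV}(P_T,P_{T'})\to2\Phi\Big(\frac{|\delta|}{2\sqrt{2k}}\Big(\frac\omega\nu\Big)^{k/2}\Big)-1.$$

Indeed, $T'$ has the same $m$ and $v$ as $T$, and the $k$-th term dominates $D^2$.

**Remark 3.1.** Every one of these thresholds occurs. Let $k$ divide $p$, fix a small $r>0$, take $m=1$, and set
$$b_j=\frac{n_2}p+r\cos\frac{2j\pi}k,\qquad b_j'=\frac{n_2}p+r\cos\frac{(2j+1)\pi}k.$$
The first $k-1$ moments agree, and $\delta=-2^{2-k}r^k$. These two populations have different limiting spectra. Their roots are indistinguishable for $d\ll p^{1-2/k}$ and perfectly distinguishable for $d\gg p^{1-2/k}$.

**Remark 3.2.** Spikes are invisible, however large they are. If $\Sigma_1$ is changed by a matrix of rank $r$, interlacing gives $|\mu_k'-\mu_k|\le r$ for all $k$. Hence $\mathrm{TV}(P_T,P_{T'})\to0$ whenever $r=o(\sqrt{p/d})$.

The next result covers a fixed number of roots.

**Proposition 3.1.** *Assume [A] and [B], with $d$ fixed. The vector $(\sqrt v(\lambda_i/m-1))_{i\le d}$ converges in total variation to the eigenvalues of a GOE matrix $W$ with density proportional to $e^{-\operatorname{tr}W^2/4}$.*

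## 4 Evaluation and estimation of the asymptotic parameters

No numerical integration is needed. The free cumulants $\kappa_k$ of a distribution $G$ are determined by the triangular relations [17]
$$\int f\,dG=\operatorname*{Res}_{\zeta=0}F\Big(\frac1\zeta+\sum_{k\ge1}\kappa_k\zeta^{k-1}\Big),\qquad F'=f. \tag{4.1}$$

**Algorithm 1: the centering $U_p(f)$.** Put $g_k=(n_2-\mu_{k+1})/v$, and obtain coefficients $\gamma_k$ by series reversion:
$$\psi(u)=\sum_{k\ge1}(-1)^{k-1}g_ku^k,\qquad 1+\psi^{-1}(z)=\sum_{k\ge1}\gamma_kz^{k-1}. \tag{4.2}$$
The substitution $\zeta=\psi(u)/\rho$ turns (3.1) into (4.1), with cumulants
$$\kappa_1^*=0,\qquad \kappa_k^*=\rho^{k-2}\gamma_k\quad(k\ge2). \tag{4.3}$$
For example, $\gamma_1=\gamma_2=1$, $\gamma_3=g_2$ and $\gamma_4=2g_2^2-g_3$. The first four moments of $U_p$ are $0$, $1$, $\rho\gamma_3$ and $2+\rho^2\gamma_4$.

**Algorithm 2: estimating $\mu_k$.** Compute the free cumulants $r_k$ of the empirical distribution of the $\lambda_i/\bar\lambda$. Set $\hat v=d/r_2$, $\hat\gamma_1=1$, and $\hat\gamma_k=r_k/r_2^{k-1}$ for $k\ge2$. Revert (4.2) to get $\hat g_k$, and put $\hat\mu_k=n_2-\hat v\hat g_{k-1}$.

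**Proposition 4.1.** *Under [A]–[D], if $k\ge2$ and $d\gg p^{1-2/k}$, then $\hat\mu_k-\mu_k=O_P(\rho^{-k})=o_P(p)$.*

Together with Section 3, this gives the following table. In each row, the listed quantities can be estimated consistently. Two populations that satisfy [B] and share these quantities cannot be separated with error probability tending to zero.

| Number of roots | What the roots determine |
|---|---|
| $d$ fixed | $\log m$ |
| $1\ll d\lesssim p^{1/3}$ | $\log m,\ \mu_2/p$ |
| $p^{1/3}\ll d\lesssim p^{1/2}$ | $\log m,\ \mu_2/p,\ \mu_3/p$ |
| $p^{1-2/k}\ll d\lesssim p^{1-2/(k+1)}$ | $\log m,\ \mu_2/p,\dots,\mu_k/p$ |

## 5 Applications to high-dimensional inference

### 5.1 Power of invariant tests for the equality of two covariance matrices

Take $T=I$ as the null hypothesis. Then $b_j=b=n_2/p$, $m=n_2/(p-n_2)$ and $v=n_2(p-n_2)/p$. For an alternative $T'$, put
$$\alpha_1=-\rho\sum_j(b_j'-b),\qquad \alpha_2=\rho^2\sum_j(b_j'-b)^2,\qquad D_0^2=\frac{\alpha_1^2}2+\frac{\alpha_2^2}4.$$
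Let $z_\alpha$ and $\chi^2_{2,\alpha}$ denote upper quantiles.

**Proposition 5.1.** *Assume [A]–[D] for $I$ and $T'$. The most powerful level $\alpha$ test based on the roots has power $\Phi(D_0-z_\alpha)+o(1)$. The test that rejects when*
$$\tfrac12\Big(\sum_i x_i\Big)^2+\tfrac14\Big(\sum_i x_i^2-d-1\Big)^2>\chi^2_{2,\alpha} \tag{5.1}$$
*has asymptotic size $\alpha$ and power $P\{\chi^2_2(D_0^2)>\chi^2_{2,\alpha}\}+o(1)$. In particular, it is consistent whenever any test based on the roots is.*

If $T'$ and its inverse are bounded, then $\alpha_2\asymp(d/p)\sum_j\log^2t_j'$. So (5.1) is consistent when $\sum_j\log^2t_j'\gg p/d$. Alternatives with $\alpha_1=0$ show that this rate cannot be improved. Any such alternative with $\sum_j\log^2t_j'\asymp p$ is therefore detected as soon as $n_1+n_2-p\to\infty$, however slowly. By Proposition 3.1, this fails for bounded $d$.

### 5.2 Confidence intervals for $m$ and $v$

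Theorem 3.1 and (3.2) give the asymptotic $1-\alpha$ confidence intervals
$$m\in\bar\lambda\Big(1\pm z_{\alpha/2}\sqrt{2V/d^3}\Big),\qquad v\in\frac{d\,(d+1\pm2z_{\alpha/2})}{V}.$$
They use the observed roots only. The second is also an interval for
$$\sum_j(b_j-n_2/p)^2=n_2(p-n_2)/p-v,$$
which vanishes exactly when $\Sigma_1$ is proportional to $\Sigma_2$.

## 6 Concluding remarks

Equation (1.2) governs the roots beyond the point where the Fisher matrix ceases to exist. As $h\to0$ the population spectrum disappears in discrete stages, and Theorem 3.2 describes each stage exactly.

The results have three limitations. Normality is used throughout. The range $d=p^{1-o(1)}$ is not covered by Section 3. Finally, the lower bounds apply to procedures based on the roots. Procedures that use a preferred coordinate system are not subject to them.

## A Appendix: Proofs

### A.1 Proof of Theorem 2.1

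(i) We may assume $\Sigma_1=I$ and $\Sigma_2=T^{-1}$. Then $n_1B_1=XX^\top$ and $n_2B_2=T^{-1/2}YY^\top T^{-1/2}$, with $X,Y$ standard Gaussian. Given $Y$, an orthogonal change of basis turns the second matrix into $\operatorname{diag}(M^{-1},0)$ and preserves the law of $X$.

Let $X_1$ consist of the first $n_2$ rows of $X$, and $X_2$ of the other $p-n_2$ rows. The kernel of $X_2$ has dimension $d$. If the columns of $O$ form an orthonormal basis of it, then $Z=X_1O$ is standard Gaussian and independent of $Y$. By the Schur complement formula, the determinant in (1.1) equals
$$\det(X_2X_2^\top)\det(ZZ^\top-\lambda M^{-1}).$$
Since $d<n_2$, its nonzero roots are the eigenvalues of $Z^\top MZ$.

(ii) We use the Marchenko–Pastur theorem in the following form [22]. Let $Z$ be $N\times n$ standard Gaussian with $N/n\to y$, and let $A\ge0$ be independent of $Z$ with LSD $\nu$. Then the Stieltjes transform $s$ of the LSD of $Z^\top AZ/n$ satisfies $z=-1/s+y\int a(1+as)^{-1}d\nu(a)$.

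For $Y^\top T^{-1}Y/n_2$ this gives
$$z=-\frac1{s_1}+y_2\int\frac{dH(t)}{t+s_1}.$$
As $y_2>1$, this LSD has compact support in $(0,\infty)$. So $s_1$ is analytic and positive at $0$, and the equation holds near $0$.

Now apply the theorem to (2.2), with $\gamma=\lim d/n_2=h^2/y_1$. The limiting transform $s(\lambda)$ satisfies $\lambda=-1/s+s_1(-\gamma s)$. Hence $w=\lambda+1/s=s_1(-\gamma s)$ tends to $s_1(0)$ as $\lambda\to\infty$, and
$$\lambda=w+\frac{\gamma w}{-1+y_2\int w(t+w)^{-1}dH(t)}.$$
Multiplying by $y_1/y_2$ gives (1.2). The right side of (1.2) has exactly one pole on $(0,\infty)$, and it is simple. This proves uniqueness. ∎

### A.2 Lemmas on weighted Gram matrices

Assume [B] and [C], and write $n=n_2$. For a random variable $F$, let $F^\circ=F-EF$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Frobenius norm. We use three standard Gaussian facts.

**(G1)** If $Z$ is $N\times N'$ standard Gaussian with $N'\le(1-c)N$, then $\|(Z^\top Z/N)^{\pm1}\|$ is bounded in each $L^q$ as $N\to\infty$. It is also below a constant with probability tending to one [5, 7].

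**(G2)** If $Z$ is $n\times d$ with $d\le n$, and $A$ is bounded and diagonal, then $\|Z^\top AZ-(\operatorname{tr}A)I\|=O(\sqrt{nd})$ in each $L^q$. This is Bernstein's inequality on a net of the sphere.

**(G3)** For $q\ge2$, $\|F^\circ\|_q\le C_q\|\,|\nabla F|\,\|_q$. For a vector field $\mathcal V$ in the Gaussian Sobolev space, $\delta(\mathcal V)=\langle Z,\mathcal V\rangle-\operatorname{div}\mathcal V$ satisfies [18]
$$E\langle\nabla F,\mathcal V\rangle=E[F\delta(\mathcal V)],\qquad E\delta(\mathcal V)^2\le E|\mathcal V|^2+E\|\nabla\mathcal V\|_{HS}^2.$$

Fix a constant $L$. For weights $a\in[0,L]^n$, let $A=\operatorname{diag}(a)$ and $\pi_k(a)=\sum_ja_j^k$. Let $Z$ be $n\times d$ standard Gaussian with rows $z_j^\top$, and put
$$W=v^{-1/2}\Big(\sum_ja_jz_jz_j^\top-vI\Big),\qquad G=W/\sqrt d,\qquad \xi_k=\operatorname{tr}f_k(G).$$
Write $Q_a$ for the law of $W$ and $E_a$ for its expectation. By Theorem 2.1(i), the $x_i$ are the eigenvalues of $G$ when $a$ is the spectrum of $vM/m$.

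Call a sequence of weight vectors *regular* if
$$\pi_1(a)=v+o(\sqrt{dv}),\qquad \pi_2(a)=v+o(v).$$
The lemmas below hold for every regular sequence. They therefore hold uniformly over any family on which these two error terms are uniform.

Equip the symmetric $d\times d$ matrices with the inner product $\operatorname{tr}HH'$. Let $\partial$ be the matrix of operators $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial W_{ij}$. Thus $P(\partial)e^{\operatorname{tr}HW}=P(H)e^{\operatorname{tr}HW}$ for every polynomial $P$.

A homogeneous $P$ of degree $k$ has the form $P(H)=\langle\mathcal P,H^{\otimes k}\rangle$ for a unique symmetric tensor $\mathcal P$. Let $\|P\|$ be the Euclidean norm of $\mathcal P$, and note that $P(\partial)P=k!\|P\|^2$. For a general polynomial, add the norms of its homogeneous parts. Symmetrisation does not increase the norm of a tensor, so
$$\|PP'\|\le\|P\|\,\|P'\|,\qquad \|\operatorname{tr}H^k\|\le d^{k/2},\qquad \|z^\top H^kz\|\le|z|^2d^{(k-1)/2}. \tag{A.1}$$
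Define
$$\ell_k(H)=\frac{2^{k-1}}k\,d^{-k/2}\operatorname{tr}H^k.$$
Test functions $\varphi$ are smooth, with all derivatives of polynomial growth.

**Lemma A.1.** *Let $a$ be regular and let $k\ge1$ be fixed. Uniformly in $\varphi$ and in homogeneous $P$ of degree $k$,*
$$|E_aP(\partial)\varphi|^2\le\{k!\,2^{-k}+o(1)\}\,\|P\|^2\operatorname{Var}_a\varphi.$$

*Proof.* Fix $N\ge k$. Split the rows of $Z$ into $N$ blocks, on each of which $\sigma=\sum a_j^2$ equals $v/N+o(v)$. For the moment, let $A$ and $Z$ refer to one block, and put $S=Z^\top A^2Z$.

At least $c_Nn$ weights in the block exceed some $c_N>0$, so (G1) bounds the moments of $\sigma\|S^{-1}\|$. Together with (G2), this gives $\sigma\|S^{-1}\|\to1$ in each $L^q$.

For symmetric $H$, consider the vector field
$$\mathcal V_H=\tfrac12\sqrt v\,AZS^{-1}H.$$
The derivative of $W$ along $\mathcal V_H$ is exactly $H$, and $|\mathcal V_H|^2\le\frac v4\|S^{-1}\||H|^2$. The differential of $\mathcal V_H$ is $\frac12\sqrt v$ times the map
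$$\Delta\mapsto A\Delta S^{-1}H-AZS^{-1}Z^\top A^2\Delta S^{-1}H-AZS^{-1}\Delta^\top A^2ZS^{-1}H.$$
A map $\Delta\mapsto C_1\Delta C_2$ or $\Delta\mapsto C_1\Delta^\top C_2$ has Hilbert–Schmidt norm $|C_1||C_2|$. Also, $AZS^{-1/2}$ has $d$ orthonormal columns. So the three terms have norms at most $\sqrt\sigma$, $L\sqrt d$ and $L\sqrt d$, each multiplied by $\|S^{-1}\||H|$.

The field is smooth outside an algebraic set of codimension at least two, so these bounds place it in the Sobolev space. Write $\delta(\mathcal V_H)=\operatorname{tr}JH$, where $J$ is a centred symmetric random matrix. By (G3),
$$E(\operatorname{tr}JH)^2\le\frac v4\Big\{E\|S^{-1}\|+(\sqrt\sigma+2L\sqrt d)^2E\|S^{-1}\|^2\Big\}|H|^2=\Big\{\frac N2+o(1)\Big\}|H|^2.$$

The blocks give independent matrices $J_1,\dots,J_N$. Integrating by parts once in each of $k$ distinct blocks yields
$$E_aP(\partial)\varphi=E\big[\varphi(W)\,\langle\mathcal P,J_{r_1}\otimes\dots\otimes J_{r_k}\rangle\big].$$
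By independence, the second factor is centred and has second moment at most $\{N/2+o(1)\}^k\|P\|^2$. The factors for different sets $\{r_1,\dots,r_k\}$ are uncorrelated. Averaging over all such sets and applying Cauchy–Schwarz gives the claim with constant $\binom Nk^{-1}(N/2)^k+o(1)$. Now let $N\to\infty$. ∎

CLTs for weighted Gram matrices can be found in [19]. We prove the version that we need.

**Lemma A.2.** *If $a$ is regular and $d\to\infty$, then the $\xi_k^\circ$ converge jointly to independent $N(0,2k)$ variables, and $\operatorname{Cov}_a(\xi_k,\xi_l)\to2k\delta_{kl}$.*

*Proof.* Put $R=Z^\top A^2Z/v$. By (G2), $\|G\|$ and $\|Z\|/\sqrt v$ are bounded in each $L^q$, and $\|R-I\|\to0$ in each $L^q$. For polynomials $f,g$,
$$\langle\nabla\operatorname{tr}f(G),\nabla\operatorname{tr}g(G)\rangle=\frac4d\operatorname{tr}\{f'(G)Rg'(G)\}. \tag{A.2}$$
So (G3) bounds all central moments of $\operatorname{tr}G^i$. The gradient of $\operatorname{tr}\{(R-I)G^i\}$ is at most $\rho+\|R-I\|$ times a variable bounded in each $L^q$. Hence its central moments tend to zero.

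Let $\mathcal O=\Delta_Z-Z\cdot\nabla_Z$ be the Ornstein–Uhlenbeck generator, and let $\epsilon=(\pi_1-v)/\sqrt{dv}=o(1)$. Direct differentiation gives
$$\tfrac12\mathcal O\operatorname{tr}G^k=-k\operatorname{tr}G^k+k\epsilon\operatorname{tr}G^{k-1}+\frac kd\sum_{i+l=k-2}\big\{\operatorname{tr}G^i\operatorname{tr}RG^l+\operatorname{tr}RG^{k-2}\big\}.$$
The left side has mean zero. Taking expectations and dividing by $d$ gives the Catalan recursion in the limit. Thus $d^{-1}\operatorname{tr}G^k$ converges in $L^2$ to the $k$-th moment of the semicircle law $\mathrm{sc}$.

Subtracting the expectations and linearising the products, we obtain
$$\tfrac12\mathcal O\operatorname{tr}f(G)=\{\operatorname{tr}(\Xi f)(G)\}^\circ+o_{L^2}(1),\qquad \Xi f(x)=-xf'(x)+2\int\frac{f'(x)-f'(y)}{x-y}\,d\mathrm{sc}(y).$$
The polynomials $u_{k-1}=f_k'/k$ are orthonormal for $\mathrm{sc}$, and
$$\Xi f_k=-k(xu_{k-1}-2u_{k-2})=-kf_k,\qquad u_{-1}=0.$$
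Integration by parts and (A.2) now give
$$E[\xi_k^\circ F(\xi^\circ)]=2k\,E[\partial_kF(\xi^\circ)]+o(1).$$
This holds for linear $F$, and for $F=e^{i\langle u,\cdot\rangle}$ locally uniformly in $u$. The first choice gives the covariances. The second gives the differential equation of the normal characteristic function. ∎

**Lemma A.3.** *If $a$ is regular and $d\to\infty$, then uniformly in $\varphi$,*
$$E_a\ell_k(\partial)\varphi=\frac{\operatorname{Cov}_a(\varphi,\xi_k)}{2k}+o(1)\sqrt{\operatorname{Var}_a\varphi}.$$

*Proof.* For distinct $i_1,\dots,i_k$ we have $\partial_{i_1i_2}\cdots\partial_{i_ki_1}\operatorname{tr}W^k=k2^{1-k}$. Each of the other $O(d^{k-1})$ index tuples contributes $O(1)$. Since $f_k$ is monic, it follows that
$$\ell_k(\partial)\xi_k=1+O(1/d),\qquad k!\|\ell_k\|^2=\ell_k(\partial)\ell_k=\frac{2^{k-1}}k+O(1/d).$$
By Lemma A.1 and the Riesz theorem, $E_a\ell_k(\partial)\varphi=E_a[\varphi S_k]$ for a centred variable $S_k$ with $ES_k^2\le1/(2k)+o(1)$. We also have $E[S_k\xi_k^\circ]\to1$ and $E(\xi_k^\circ)^2\to2k$. Expanding the square gives $E\{S_k-\xi_k^\circ/(2k)\}^2\to0$. ∎

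**Lemma A.4.** *Let $a$ be regular, let $P$ have bounded degree, and let $|\varphi|\le1$. Then*
$$\frac{\partial}{\partial a_j}E_aP(\partial)\varphi=\sum_{k=1}^Kka_j^{k-1}\rho^k\,E_a(\ell_kP)(\partial)\varphi+O(\sqrt d\,\rho^{K+1}\|P\|).$$
*If instead $\varphi$ is a polynomial of degree at most $K$, the formula holds with no remainder.*

*Proof.* Let $\chi=P(\partial)\varphi$ and $I_k=E[(z_j^\top\partial^kz_j\,\chi)(W)]$. The left side equals $v^{-1/2}I_1$. Gaussian integration by parts in one factor $z_j$ gives
$$I_k=E_a(\operatorname{tr}\partial^k)\chi+2a_jv^{-1/2}I_{k+1}.$$
Iterating yields the stated sum, with remainder $(2a_j)^Kv^{-(K+1)/2}I_{K+1}$. This vanishes for polynomials of degree at most $K$.

For bounded $\varphi$, condition on $z_j$. The term $a_jz_jz_j^\top$ then merely translates $\varphi$, and the remaining weights are regular. Lemma A.1 and (A.1) give
$$|I_{K+1}|\le C\,E|z_j|^2\,d^{K/2}\|P\|=Cd^{1+K/2}\|P\|.\qquad∎$$

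### A.3 Comparison of two weight vectors

**Lemma A.5.** *Let $a,a'$ be regular and let $d\to\infty$. For $k\le K$, put $\theta_k=\rho^k\{\pi_k(a')-\pi_k(a)\}$, and set*
$$|\theta|=\max_{k\le K}|\theta_k|,\qquad \Lambda=\sum_{k\le K}\frac{\theta_k(\xi_k-E_a\xi_k)}{2k},\qquad s^2=\sum_{k\le K}\frac{\theta_k^2}{2k}.$$

*(i) For $k\le K$, $E_{a'}\xi_k-E_a\xi_k=\theta_k+o(1+|\theta|)$.*

*(ii) If $|\theta|$ is bounded, then for each fixed $r$ the signed measure $Q_{a'}-e^{\Lambda-s^2/2}Q_a$ has total variation $o(1)$ on $\{|\Lambda|\le r\}$. In particular, $\mathrm{TV}(Q_a,Q_{a'})\to0$ if $|\theta|\to0$.*

*Proof.* **Step 1: a path.** The Steinitz lemma [9] states that vectors of norm at most one in $\mathbb R^K$ with sum zero can be ordered so that all partial sums have norm at most $K$. Apply it to the bounded vectors $((a_j')^k-a_j^k)_{k\le K}$, after subtracting their average.

In the resulting order, move $a_j$ linearly to $a_j'$ during the time interval $[(j-1)/n,j/n]$. This defines a path $a(t)$, $0\le t\le1$, with
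$$\rho^k\pi_k(a(t))=\rho^k\pi_k(a)+t\theta_k+e_k(t),\qquad |e_k|\le C\rho^k,\quad|\dot e_k|\le Cn\rho^k.$$
The points of the path are uniformly regular. Write $Q_t$ and $E_t$ for the corresponding laws and expectations.

**Step 2: removing the oscillation.** Define the polynomials
$$\Gamma=\sum_{k\le K}\theta_k\ell_k,\qquad N_t=\sum_{k\le K}e_k(t)\ell_k,\qquad \mathcal E_t=\sum_{i=0}^K\frac{(-N_t)^i}{i!}.$$
By (A.1), $\|\mathcal E_t-1\|=O(\rho)$. Moreover, the polynomial
$$\dot N_t\mathcal E_t+\dot{\mathcal E}_t=\dot N_t(-N_t)^K/K!$$
has norm $O(n\rho^{K+1})$ and contains only terms of degree above $K$.

For $|\varphi|\le1$, Lemmas A.4 and A.1 give
$$\frac d{dt}E_t\,\mathcal E_t(\partial)\varphi=E_t(\Gamma\mathcal E_t)(\partial)\varphi+O(n\sqrt d\,\rho^{K+1}).$$
The remainder is $o(1)$ by the choice of $K$. For $\varphi=\xi_k$ with $k\le K$, the same formula holds with no remainder.

In both cases $\operatorname{Var}_t\varphi$ is bounded. Integrate in $t$, use Lemma A.1 to replace $\mathcal E_t$ by $1$, and apply Lemma A.3. This gives
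$$E_t\varphi-E_0\varphi=\int_0^t\operatorname{Cov}_u(\varphi,\Lambda)\,du+o(1+|\theta|), \tag{A.3}$$
uniformly in $t$ and in these $\varphi$.

**Step 3: integration.** Taking $\varphi=\xi_k$ in (A.3) and using Lemma A.2 proves (i). When $|\theta|$ is bounded, it also gives $E_t\Lambda=ts^2+o(1)$. Taking the supremum over $|\varphi|\le1$ in (A.3) then shows that
$$Q_t-Q_0=\int_0^t(\Lambda-us^2)\,Q_u\,du+o(1)$$
in total variation, uniformly in $t$. On $\{|\Lambda|\le r\}$, the measures $e^{t\Lambda-t^2s^2/2}Q_0$ solve this equation exactly, and the multiplier $\Lambda-us^2$ is bounded. Gronwall's inequality proves the first claim of (ii). If $|\theta|\to0$, then $s\to0$ and $\Lambda\to0$ in $Q_a$-probability, which gives the second claim. ∎

### A.4 The weights of a Fisher matrix

From now on, rescale $T$, $T'$ and the roots by a common factor so that $m=1$. By [B], $\psi$ is uniformly bounded on $|u|\le1/2$. Since $\psi(0)=0$ and $\psi'(0)=1$, the inverse $\psi^{-1}$ is analytic and bounded on a fixed disc. Hence $|\gamma_k|\le C^k$.

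**Lemma A.6.** *Assume [A] and [B], and let $a$ be the spectrum of $vM$. There is a constant $L$ such that $P(\max_j a_j\le L)\to1$. For every $k$ and every $\varepsilon>0$,*
$$\pi_k(a)=v\gamma_k+O_P(p^\varepsilon).$$

*Proof.* Let $Y_j^\top$ be the rows of $Y$. For $x\in[0,1]$, put
$$R=\Big(\sum_it_i^{-1}Y_iY_i^\top+vxI\Big)^{-1},\qquad s=\operatorname{tr}R=\frac1v\sum_i\frac{a_i}{1+a_ix}.$$
Let $R_j$ be the same inverse with the $j$-th term omitted, and let $q_j=Y_j^\top R_jY_j$.

**Step 1: a priori bounds.** Let $\delta=c/8$, and note that $1/t_j=b_j/(1-b_j)$. Since $\sum b_j(2-b_j)=n+v$, at least $n+3v/4$ indices have $b_j\ge\delta$. For these, $1/t_j\ge\delta$. So (G1) gives the bound on $\max a_j$, and shows that $p\|R\|\le p\|R_j\|$ is bounded in each $L^q$.

Since $\sum b_j^2=n-v$, at most $n-3v/4$ indices have $b_j>1-\delta$. All the others have $1/t_j\le1/\delta$. Let $Y_{(j)}$ be $Y$ without its $j$-th row. By interlacing, at least $3v/4$ eigenvalues of $R_j$ are no smaller than $(\|Y_{(j)}\|^2/\delta+v)^{-1}$. As $Y_j$ is independent of $Y_{(j)}$, it follows that $1/q_j$ is bounded in each $L^q$.

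**Step 2: variance.** The gradient of $s$ in $Y_j$ is $-2RR_jY_j/(t_j+q_j)$. Its squared norm is at most $4\|R_j\|^3/q_j$. Hence $\operatorname{Var}s=O(p^{-2})$ by (G3).

Let $\bar s=Es$. Since $0\le\operatorname{tr}R_j-s\le\|R_j\|$ and $E\operatorname{tr}R_j^2=O(1/p)$, we get
$$Eq_j=\bar s+O(1/p),\qquad E(q_j-\bar s)^2=O(1/p),\qquad \bar s\asymp1.$$

**Step 3: mean.** The Sherman–Morrison formula gives $n-vxs=\sum_jq_j/(t_j+q_j)$. For all $t,q>0$,
$$\Big|\frac q{t+q}-\frac{\bar s}{t+\bar s}-\frac{t(q-\bar s)}{(t+\bar s)^2}\Big|=\frac{t(q-\bar s)^2}{(t+\bar s)^2(t+q)}\le\frac{(q-\bar s)^2}{\bar s^2}.$$
Therefore the function $w\mapsto\sum_jw/(t_j+w)+vxw$ takes the value $n+O(1)$ at $w=\bar s$. Its derivative is at least $v/\max(1,w)^2$. For small $x$, it takes the value $n$ at $w=1+\psi^{-1}(-x)$. It follows that, uniformly for small $x\ge0$,
$$E\,|s-1-\psi^{-1}(-x)|=O(1/p).$$

**Step 4: coefficients.** On $\{\max a_j\le L\}$ we have
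$$s-1-\psi^{-1}(-x)=\sum_{k\ge1}\{\pi_k(a)/v-\gamma_k\}(-x)^{k-1},$$
with coefficients bounded by $C^k$. Fix $N\ge k$ and evaluate at $x=ip^{-1/N}$ for $i=0,\dots,N-1$. The terms of degree at least $N$ contribute $O(1/p)$. Inverting a fixed Vandermonde matrix gives $\pi_k(a)-v\gamma_k=O_P(p^{(k-1)/N})$. Since $N$ is arbitrary, the lemma follows. ∎

Under [C], the weights therefore lie with probability tending to one in the uniformly regular set
$$\mathcal A=\{a\in[0,L]^n:\ |\pi_k(a)-v\gamma_k|\le\rho^{-1/2}\text{ for }k\le K\}.$$

Next let $m',v'$ be the balance point and the value of $v$ belonging to $T'$, and let $|\tau|=\sup_k|\tau_k|$. Under $P_{T'}$, the $x_i$ are the eigenvalues of $G$ with weights $a'$, the spectrum of $v(Y^\top T'^{-1}Y)^{-1}$.

**Lemma A.7.** *Assume [A]–[C] for $T$. Then $|\tau|=o(d)$ if and only if $m'=1+o(\rho)$ and $v'/v\to1$. In that case the conclusions of Lemma A.6 hold for $a'$, with constants $\gamma_k'$ that satisfy*
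$$v\rho^k(\gamma_k'-\gamma_k)=\tau_k+o(|\tau|).$$

*Proof.* Suppose that $m'=1+o(\rho)$. Then $\mu_1'-\mu_1=o(p\rho)$, so $\tau_1=o(d)$. Also $v'=(1+o(1))(\mu_1'-\mu_2')$. Hence $v'/v\to1$ is equivalent to $\mu_2'-\mu_2=o(p)$, that is, to $\tau_2=o(d)$. For $k\ge3$ we always have $|\tau_k|\le p\rho^3=o(d)$. To complete the equivalence, it remains to show that $|\tau|=o(d)$ implies $m'=1+o(\rho)$.

Let $\tilde\psi$ be $\psi$ with $b_j'$ in place of $b_j$, keeping the same $v$. Put
$$\Psi(w)=\psi(\rho w)/\rho,\qquad \tilde\Psi(w)=\tilde\psi(\rho w)/\rho,\qquad \tau(w)=\sum_{k\ge1}\tau_kw^{k-1}.$$
Expanding in powers of $w$ gives $\tilde\Psi=\Psi-\tau/d$. If $|\tau|=o(d)$, both $\Psi$ and $\tilde\Psi$ tend to the identity uniformly on $|w|\le1/2$. Their inverses therefore exist and tend to the identity on $|\zeta|\le1/4$. The number $\tilde\Psi^{-1}(0)$ is real, so $m'-1=\rho\tilde\Psi^{-1}(0)=o(\rho)$.

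Thus $T'$ satisfies [B]. Apply Lemma A.6 to $T'/m'$ and multiply the weights by $m'v/v'$, which tends to one. This gives the conclusions for $a'$, with $\sum_k\gamma_k'z^{k-1}=1+\tilde\psi^{-1}(z)$.

Finally, $\Psi(\tilde\Psi^{-1}(\zeta))-\Psi(\Psi^{-1}(\zeta))=\tau(\tilde\Psi^{-1}(\zeta))/d$. Hence, uniformly on $|\zeta|\le1/4$,
$$\sum_{k\ge1}v\rho^k(\gamma_k'-\gamma_k)\zeta^{k-1}=d\{\tilde\Psi^{-1}(\zeta)-\Psi^{-1}(\zeta)\}=\tau(\zeta)+o(|\tau|).$$
Cauchy's formula finishes the proof. ∎

### A.5 Proofs of Theorem 3.1 and Proposition 3.1

*Theorem 3.1.* We may take $K$ as large as needed. By Lemmas A.2 and A.6, it suffices to evaluate $E_a\xi_k$ uniformly on $\mathcal A$. Put $\kappa_1=\rho(\pi_1-v)/d$ and $\kappa_k=\rho^k\pi_k/d$ for $k\ge2$. For small $H$,
$$E_ae^{\operatorname{tr}HW}=\exp\Big\{d\sum_k\kappa_k\ell_k(H)\Big\}.$$
So expectations of polynomials depend only on $d$ and, polynomially, on $\kappa$. Translating $G$ by a multiple of $I$ changes only $\kappa_1$.

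For the uncentred matrix, the genus expansion for real Wishart matrices [21] writes $E\operatorname{tr}G^k$ as a finite sum of terms $d^{\chi-1}\prod\kappa_l$. Here $\chi\le2$ is an Euler characteristic, and the terms with $\chi=2$ give the free moment–cumulant formula. This is a polynomial identity in $\kappa$, so it also holds after translation. Hence
$$E_a\operatorname{tr}f(G)=d\,M_f(\kappa,1/d),$$
where the polynomial $M_f$ depends only on $f$, and $M_f(\kappa,0)$ is the right side of (4.1).

On $\mathcal A$ we have $d|\kappa_k-\kappa_k^*|\le\rho^{1/2}$. By (4.3), $\kappa^*$ tends to $\kappa^0=(0,1,0,\dots)$. Therefore
$$E_a\operatorname{tr}f(G)=d\,U_p(f)+d\{M_f(\kappa^0,1/d)-M_f(\kappa^0,0)\}+o(1).$$
The value $\kappa^0$ corresponds to the GOE, for which the middle term converges to [12]
$$\frac{f(2)+f(-2)}4-\frac1{2\pi}\int_{-2}^2\frac{f(x)\,dx}{\sqrt{4-x^2}}.$$
For $f=f_k$ this equals $\{1+(-1)^k\}/2$. ∎

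*Proposition 3.1.* For fixed $d$ and regular $a$, the Lindeberg theorem shows that $Q_a$ converges weakly to the GOE. After convolution with a Gaussian of scale $\varepsilon$, the convergence holds in total variation. By Lemma A.1 with $k=1$, this convolution changes $Q_a$ by $O(\varepsilon)$ in total variation. Let $\varepsilon\to0$, and average over $a\in\mathcal A$. ∎

### A.6 Proof of Theorem 3.2

Note that $D$ is bounded if and only if $|\tau|$ is bounded. By passing to subsequences, it suffices to treat three cases.

**Case 1: $|\tau|/d$ is bounded below.** Then $D\to\infty$, and $T'$ satisfies [B] by hypothesis. By Lemma A.7, $|m'-1|/\rho+|v'/v-1|$ is bounded below. Theorem 3.1 and (3.2), applied to $T'$, give
$$\bar\lambda=m'\{1+o_P(\rho)\},\qquad V=\{1+o_P(1)\}\,d^2/v'\qquad\text{under }P_{T'}.$$
Whenever the statistics $\hat\xi_1,\hat\xi_2$ defined from $T$ are bounded, (3.2) gives the same relations with $1,v$ in place of $m',v'$. Hence $|\hat\xi_1|+|\hat\xi_2|\to\infty$ in $P_{T'}$-probability, while this quantity is tight under $P_T$. So $\mathrm{TV}(P_T,P_{T'})\to1$.

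In the other two cases $|\tau|=o(d)$. Define $\mathcal A'$ like $\mathcal A$, with $\gamma_k'$ in place of $\gamma_k$. By Lemma A.7, it is uniformly regular and contains $a'$ with probability tending to one. Fix $a^0\in\mathcal A$ and $a^1\in\mathcal A'$.

Any two points of $\mathcal A$ have $|\theta|\le2\rho^{1/2}$. By Lemma A.5(ii), the law of $W$ under $T$ is therefore within $o(1)$ of $Q_{a^0}$ in total variation. Likewise, its law under $T'$ is within $o(1)$ of $Q_{a^1}$. For the pair $(a^0,a^1)$, Lemma A.7 gives
$$\theta_k=\tau_k+o(1+|\tau|).$$

**Case 2: $|\tau|\to\infty$ and $|\tau|=o(d)$.** By Lemma A.5(i), the means of some $\xi_k$, $k\le K$, under $Q_{a^0}$ and $Q_{a^1}$ differ by a diverging amount. The variances are bounded by Lemma A.2. Since $\xi_k$ is a function of the roots, $\mathrm{TV}(P_T,P_{T'})\to1$.

**Case 3: $|\tau|$ is bounded.** By Section A.5, $\Lambda=\sum_{k\le K}\tau_k\hat\xi_k/(2k)+o_P(1)$ under $P_T$. Also $s^2=D^2+o(1)$. The laws $P_T$ and $P_{T'}$ are equivalent, because (2.2) has a positive density on the positive definite cone. As $\Lambda$ is a function of the roots, Lemma A.5(ii) gives, for every $r$,
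$$\int_{|\Lambda|\le r}\Big|\frac{dP_{T'}}{dP_T}-e^{\Lambda-s^2/2}\Big|\,dP_T\to0.$$
Since $\Lambda$ is tight, this proves (i). Theorem 3.1 and bounded convergence then give, with $N$ standard normal,
$$\mathrm{TV}(P_T,P_{T'})=E_T\Big(1-\frac{dP_{T'}}{dP_T}\Big)_+=E\big(1-e^{DN-D^2/2}\big)_++o(1)=2\Phi(D/2)-1+o(1).\qquad∎$$

### A.7 Proofs of Propositions 4.1 and 5.1

*Proposition 4.1.* By Theorem 3.1, each moment of the empirical distribution of the $x_i$ equals that of $U_p$ up to $O_P(1/d)$. So its free cumulants are $\kappa_l^*+O_P(1/d)$. For $l\ge2$, this gives
$$r_l=(\rho m/\bar\lambda)^l\{\rho^{l-2}\gamma_l+O_P(1/d)\}.$$
Hence $\hat v/v=1+O_P(1/d)$ and $\hat\gamma_l=\gamma_l+O_P(1/(p\rho^l))$. The hypothesis means that $p\rho^k\to\infty$. Since $g_{k-1}$ is a fixed polynomial in $\gamma_2,\dots,\gamma_k$, we get $\hat g_{k-1}=g_{k-1}+O_P(1/(p\rho^k))$. The claim follows from $\mu_k=n_2-vg_{k-1}$. ∎

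*Proposition 5.1.* Taylor's formula for $(b_j')^k$ at $b$ gives
$$\tau_1=\alpha_1,\qquad \tau_2=\alpha_2-2b\rho\alpha_1,\qquad |\tau_k|\le k^2\rho^{k-2}(|\alpha_1|+\alpha_2)\quad(k\ge3).$$
So $D=(1+o(1))D_0$. If $D_0$ is bounded, the claims follow from Theorems 3.1 and 3.2(i), by the Neyman–Pearson lemma and Le Cam's third lemma.

If $D_0\to\infty$, then $|\tau|=\max(|\tau_1|,|\tau_2|)$ for large $p$. Cases 1 and 2 of Section A.6 then show that $|\hat\xi_1|+|\hat\xi_2|\to\infty$ in $P_{T'}$-probability. So both powers tend to one. ∎
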